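# Plurality Consensus without Random Walks: The Undecided-State Dynamics from a Random Placement on Sparse Strong Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the complete graph, the time that the Undecided-State Dynamics needs to elect the most popular of $k$ colors is governed by the *monochromatic distance* $\mathsf{md}=\sum_i(c_i/c_1)^2$, where $c_1\ge c_2\ge\dots$ are the initial community sizes. On expanders, this behavior was previously obtained by simulating the complete graph with random walks. We analyze the unmodified dynamics.

Consider an almost regular $n$-node graph whose nontrivial random-walk eigenvalues have modulus at most $L^{-C}$. Here $C$ is an absolute constant, and $L$ lies between a large constant and $1+\ln n$. Place $k\le e^L$ colors uniformly at random, with $c_1\ge L^C\sqrt n$ and with $c_1\ge(1+\alpha)c_2$ for a constant $\alpha>0$. We prove that, with probability at least $1-e^{-L}$, the plurality wins after at least $\mathsf{md}/3-1$ and at most $O(\mathsf{md}+\log n)$ rounds.

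Under these assumptions on the colors, near-Ramanujan graphs of large degree $d$ support $\exp(d^{\Omega(1)})$ colors, and Erdős–Rényi graphs of sufficiently large polylogarithmic degree support $\sqrt n/\mathrm{polylog}\,n$ colors of comparable size. The main tool is a corrected color density whose drift is known to a precision far below $1/d$.

**Keywords.** Plurality consensus, opinion dynamics, expander graphs, duality.

## 1 Introduction

In *plurality consensus*, every node of a network starts with one of $k$ colors, and all nodes must come to hold the color that was initially most frequent. The *Undecided-State Dynamics* [1] attempts this with $k+1$ states. In every round, each node looks at one random neighbor. A colored node that sees a different color becomes undecided, and an undecided node that sees a color adopts it.

Becchetti, Clementi, Natale, Pasquale and Silvestri [2] found the parameter that controls this process on the complete graph. For initial community sizes $c_1\ge\dots\ge c_k$, it is
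$$\mathsf{md}=\sum_{i=1}^k (c_i/c_1)^2 .$$
For $k$ up to suitable roots of $n$, they proved a lower bound of $\Omega(\mathsf{md})$ rounds and, under a constant-factor bias, an upper bound of $O(\mathsf{md}\log n)$. For expanders they changed the protocol: each sample is fetched by a token that performs a random walk and then retraces it. This costs polylogarithmic memory and a polylogarithmic slowdown. They proposed the study of the dynamics on other graphs, including Erdős–Rényi graphs, as an open problem.

It is not clear that the unmodified dynamics should work on a graph of degree $d\ll\mathsf{md}$. For most of the process, the plurality grows faster than its rivals by only about $1/\mathsf{md}$ per round. A node that has just copied a neighbor, however, gains about $1/d$ in survival probability, because it may sample that neighbor again. These local effects are much larger than the signal. The plurality can win only if they favor all colors equally, up to an error $o(1/\mathsf{md})$.

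**Our contributions.** We prove that they do. Fix constants $\alpha>0$ and $K\ge1$, and let $L$ be an integer between a large constant and $1+\ln n$. Suppose that, for an absolute constant $C$:

- the degrees differ by a factor of at most $K$, and the nontrivial eigenvalues of the random walk have modulus at most $L^{-C}$;
- $k\le e^L$, $c_1\ge(1+\alpha)c_2$ and $c_1\ge L^C\sqrt n$;
- the colors are placed by a uniformly random permutation.

Then, with probability at least $1-e^{-L}$, the plurality wins at a time $T$ with
$$\mathsf{md}/3-1\ \le\ T\ \le\ O(\mathsf{md}+\log n)$$
(Theorem 8). The expansion required is thus only *polylogarithmic in the number of colors*. Taking $L=\lceil\ln n\rceil$ gives failure probability at most $1/n$ and covers Erdős–Rényi graphs of large polylogarithmic degree. Taking $L$ constant covers bounded-degree graphs, with a failure bound that is a small constant. Our exponent $C$ is very large, and we have not tried to reduce it.

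Some assumption on the placement is necessary, since a plurality that occupies an independent set disappears in the first round. The bound on $c_1$ is necessary up to the factor $L^C$, since on average at most $c_1^2/n$ plurality nodes survive that round.

For arbitrary placements we prove a conditional result (Theorem 10). Suppose that $k\le\min\{e^L,\sqrt n/L^C\}$ and that $L^C$ nodes are still colored after the first round. Then a color that leads by a constant factor at round $\lceil3\ln n\rceil+L^5$ goes on to win.

**Comparison to previous works.** The dynamics is now well understood on the complete graph. Clementi et al. [7] removed the bias assumption for two colors. Cooper et al. [9] obtained consensus in $\tilde O(\min\{k,\sqrt n\})$ rounds from any start, unless all colors die at once. Protocols with more states reach plurality consensus in polylogarithmic time on the complete graph [3, 14], and load balancing gives protocols with larger memory on general graphs [4].

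For simple rules on expanders, the closest result is due to Cooper, Radzik, Rivera and Shiraga [10]. They show that two- and three-sample voting elect the plurality from any placement, under conditions that include $c_1-c_2=\Omega(\lambda n)$, where $\lambda$ is the second eigenvalue in modulus. Since $\mathsf{md}\le n/c_1$, this forces $\mathsf{md}=O(1/\lambda)$. For the deterministic plurality rule with random initial colors, Mossel, Neeman and Tamuz [16] require a lead of order $n\sqrt{(\log k)/d}$. Shimizu and Shiraga [18] treat a general class of two-color rules.

In the many-color results [10, 16], the lead is large enough to be visible in a typical neighborhood. In ours, $\mathsf{md}$ may be as large as $\exp(\lambda^{-\Omega(1)})$, and a typical neighborhood may contain no plurality node at all. We know of no earlier analysis of such a dynamics in this regime.

Our method draws on classical ideas. Expanding backwards in time into branching and coalescing walks is standard for voter model perturbations [11], where it also leads to replicator equations [6]. Our use of a sign variable comes from cancellative duality [15]. Adding a corrector to an observable is the perturbed test function method [17]. Freedman's inequality was applied to this dynamics in [9]. The new element is an expansion to high order in which the local effects are never computed: they are shown to add up to one number, common to all colors.

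## 2 Preliminaries

Let $G=(V,E)$ be a simple graph on $n$ nodes, with random-walk matrix $P$ and stationary distribution $\pi(v)=\deg(v)/2|E|$. Put $\bar P=(I+P)/2$. Products of functions on $V$ are pointwise. We write $\pi(f)=\sum_v\pi(v)f(v)$, $\langle f,g\rangle=\pi(fg)$ and $\|f\|^2=\langle f,f\rangle$. The notation $x=y\pm z$ means $|x-y|\le z$.

**Standing assumptions.** Fix $\alpha>0$ and $K\ge1$. Let $L$ be an integer with $L_0\le L\le1+\ln n$, where $L_0=L_0(\alpha,K)$ is large enough. Set $C=21000$ and
$$\delta=L^{-350},\qquad \omega=\delta^{20},\qquad \lambda=\omega^3=L^{-C},\qquad \zeta=e^{-L^2},\qquad R=3L^2 .$$
We always assume the following.

> **(H)** The maximum degree is at most $K$ times the minimum degree. All eigenvalues of $P$ but one lie in $[-\lambda,\lambda]$. Moreover, $k\le e^L$ and $n\ge\lambda^{-2}$.

Constants in $O(\cdot)$ may depend on $\alpha$ and $K$, and $o(1)$ refers to $L\to\infty$. An event is *likely* if it fails with probability at most $e^{O(L)}\zeta+O(n^{-3})$. A bounded number of likely events hold together with probability at least $1-e^{-L}$.

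By (H) we have $1/(Kn)\le\pi(v)\le K/n$ and
$$\|P^tf-\pi(f)\|\le\lambda^t\|f\|,\qquad |P^t(v,w)-\pi(w)|\le K\lambda^t. \tag{1}$$
The same holds for $\bar P$ with $2/3$ in place of $\lambda$. All entries of $P$ and $P^2$ are at most $\kappa:=2K\lambda$.

**The dynamics.** A configuration $\sigma$ gives each node a color or the undecided state. Initially all nodes are colored, and round $t$ produces $\sigma_t$ from $\sigma_{t-1}$.

Let $x_i$ be the indicator of color $i$. Let $D=\sum_ix_i$, and let $s=1-2D$, which is $+1$ on undecided nodes and $-1$ on colored ones. We also use
$$p_i=\pi(x_i),\qquad p_*=\max_ip_i,\qquad m=\pi(D),\qquad q=1-m,\qquad X(v)=\max_iPx_i(v).$$
We call $p_i$ the *density* of color $i$. A prime denotes the value after one more round, and a hat denotes the conditional expectation of that value. With time indices, $\hat f_t=\mathbf E[f_t\mid\sigma_{t-1}]$.

If $v$ samples $w$, the update rule reads
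$$x_i'(v)=\tfrac12x_i(v)+\tfrac12x_i(w)+\tfrac12x_i(v)s(w)+\tfrac12s(v)x_i(w)+x_i(v)x_i(w), \tag{2}$$
$$s'(v)=s(v)s(w)-2\sum_jx_j(v)x_j(w). \tag{3}$$
Averaging over $w$ gives $\hat x_i\le(I+P)x_i$ and
$$\pi(\hat x_i)=2p_i-2\langle x_i,PD\rangle+\langle x_i,Px_i\rangle,\qquad \hat D=D+PD-2D\,PD+\sum_jx_jPx_j. \tag{4}$$

**Diffuse configurations.** The *bad set* of a configuration is
$$\mathcal B=\{v:\ |Ps(v)|>\delta\ \text{ or }\ X(v)>\delta/4\}.$$
The configuration is *diffuse* if $\pi(\mathcal B)\le\zeta$. In that case $m=\frac12\pm\delta$ and $e^{-L}/3\le p_*\le\delta$.

## 3 Analysis of the dynamics on expanders

### 3.1 Outline of the process

The three phases correspond to those identified in [2] for the complete graph.

**First phase: *Regrowth*.** The first round squares the color densities. The survivors then double in each round until half of the nodes are colored. If $\mathsf{md}$ is large, the configuration is now diffuse and $p_1\approx1/(2\,\mathsf{md})$.

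**Second phase: *Slow selection*.** The densities follow $p_i'-p_i\approx p_i(p_i-2\sum_jp_j^2)$ on average, so $1/p_1$ decreases at constant speed. This phase holds the main difficulty, because $p_1$ may be exponentially smaller than $\lambda$.

**Third phase: *Takeover*.** Once $p_1$ is much larger than $\omega$, the spectral bound (1) is accurate enough to finish the proof.

### 3.2 General bounds

**Lemma 1 (Coarse drift).** *With probability at least $1-n^{-3}$, in each of the first $n$ rounds, $q'$ and all $p_i'$ are within $\omega$ of their conditional means, and*
$$p_i'=p_i(2q+p_i)\pm2\omega,\qquad q'=q^2+m^2-\sum_jp_j^2\pm2\omega. \tag{5}$$
*On this event, every $\sigma_t$ with $1\le t<n$ satisfies*
$$2q+p_*\ge1-6\omega,\qquad p_*'\ge p_*-8\omega,\qquad m'\ge\min\{1.4\,m,\tfrac15\}\ \text{ if } m\ge20\omega. \tag{6}$$

*Proof.* By Bernstein's inequality, a deviation of $\omega$ has probability $e^{-\Omega(n\omega^2)}$, and $n\omega^2\ge n^{2/3}$. Equation (5) then follows from (1), (4) and $\sum_j\|x_j\|^2\le1$.

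For (6) we use the computation behind the Plurality Drift lemma of [2]. If $p_i=p_*$, then (5) gives
$$2q'+p_i'=1+(1-2q-p_i)^2+2\sum_{j\ne i}p_j(p_i-p_j)\pm6\omega .$$
This proves the first inequality, and the second follows from it.

If $p_*\ge1/4$, then $m'\ge p'_*\ge1/5$. Otherwise the first inequality gives $m\le0.63$, and the third follows from $m'\ge2m(1-m)-2\omega$. ∎

We next control the neighborhoods. Let $\mathcal N_t$ be the set of nodes $v$ such that, for some $f\in\{s,x_1,\dots,x_k\}$,
$$|P(f_t-\hat f_t)(v)|>\omega\quad\text{or}\quad|P(s_tPf_t)(v)-P(\hat s_tP\hat f_t)(v)|>\omega .$$
Given $\sigma_{t-1}$, both differences have mean zero, because distinct nodes update independently. The new state of a node $w$ affects each difference by at most $2P(v,w)+2P^2(v,w)$, and the squares of these numbers sum to $O(\lambda)$. McDiarmid's inequality therefore gives $\mathbf P(v\in\mathcal N_t\mid\sigma_{t-1})\le e^{-L^4}$.

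Call round $t$ *typical* if $\pi(\mathcal N_t)\le\zeta^3$. By Markov's inequality, whatever the past, a round is typical with probability at least $1-\zeta$.

**Lemma 2 (Healing).** *Let $\zeta\le y\le\lambda$ and $\max\{1,t+1-R\}\le r_0\le t$. Suppose that rounds $r_0,\dots,t+1$ are typical and that $\pi(\mathcal B_r)\le y$ for $r_0-1\le r\le t$. Suppose also that one of the following holds:*

1. *$r_0=t+1-R$ and $p_*\le\delta/10$ in $\sigma_{r_0}$;*
2. *$\pi\{X_{r_0}>\delta/10\}\le\zeta^2$.*

*Then $\pi(\mathcal B_{t+1})\le y/2$.*

*Proof.* For $r_0\le r\le t$, put $F=\mathcal B_{r-1}\cup\mathcal B_r\cup\mathcal N_r$ and
$$\varepsilon_r=\mathbf 1_{\mathcal N_r\cup\mathcal N_{r+1}}+P\mathbf 1_F+P^2\mathbf 1_F .$$
By (1), $\|\varepsilon_r\|=O(\zeta+y+\lambda\sqrt y)=O(\sqrt{\lambda y})$. By (3), $|\hat s_r|\le3\delta/2$ outside $F$. Hence, in $\sigma_r$ and at nodes outside $\mathcal N_r$,
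$$|P(sPs)|\le\tfrac94\delta^2+\omega+P\mathbf 1_F+P^2\mathbf 1_F,\qquad P(sPx_j)\le\tfrac32\delta(P^2x_j+\omega)+\omega+P\mathbf 1_F .$$
At every node we also have
$$P(x_jPs)\le\delta Px_j+P\mathbf 1_F,\qquad P(x_jPx_j)\le\tfrac\delta4Px_j+P\mathbf 1_F,\qquad P\Big(\sum_jx_jPx_j\Big)\le\tfrac\delta4+P\mathbf 1_F .$$
Inserting these bounds in (2) and (3) gives
$$|Ps_{r+1}|\le\tfrac23\delta+3\varepsilon_r,\qquad Px_{j,r+1}\le(1+2\delta)\bar PPx_{j,r}+2\omega+2\varepsilon_r .$$
Both inequalities are trivial on $\mathcal N_r\cup\mathcal N_{r+1}$, so they hold everywhere. Iterating the second one,
$$X_{t+1}\le(1+2\delta)^R\Big(\max_j\bar P^{\,t+1-r_0}Px_{j,r_0}+2R\omega+2\sum_{r=r_0}^t\bar P^{\,t-r}\varepsilon_r\Big).$$
The maximum is at most $\delta/10$ plus a function of norm at most $\zeta$. In case 1 this follows from $k(2/3)^R\le\zeta$, and in case 2 it is immediate.

Thus $X_{t+1}\le\delta/5+g$ and $|Ps_{t+1}|\le2\delta/3+g$ for some $g$ with $\|g\|=O(R\sqrt{\lambda y})$. Chebyshev's inequality gives $\pi(\mathcal B_{t+1})=O(R^2\lambda y/\delta^2)\le y/2$. ∎

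We say that the process is *settled* at round $t_0$ in either of two situations:

- rounds $t_0-R,\dots,t_0$ are typical and produce diffuse configurations with $p_*\le\delta/10$;
- round $t_0$ is typical, $\sigma_{t_0-1}$ and $\sigma_{t_0}$ are diffuse, and $\pi\{X_{t_0}>\delta/10\}\le\zeta^2$.

By Lemma 2 with $y=\zeta$, a settled process stays diffuse. Precisely, $\sigma_{t+1}$ is diffuse if rounds $t_0,\dots,t+1$ are typical and $p_*\le\delta/10$ in $\sigma_{t_0},\dots,\sigma_t$.

### 3.3 First phase: *Regrowth*

In this subsection the placement is uniformly random and $c_1\ge\sqrt n/\lambda$. Put $\rho_i=c_i/n$ and $\eta=\delta^2$. Let $t_1$ be the first $t\ge1$ at which $\mu_t:=2^{t-1}\sum_i\rho_i^2$ is at least $\eta$. Since $\sum_i\rho_i^2\ge1/k$, we have $t_1\le2L$.

**Lemma 3 (Doubling).** *It is likely that $\sigma_{t_1}$ satisfies*
$$m=(1\pm1/L)\,\mu_{t_1},\qquad p_i=\big((c_i/c_1)^2\pm1/L\big)\,\mu_{t_1}/\mathsf{md}\quad\text{for all }i,$$
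*and that, if $t_1>1$, all nodes outside a set of $\pi$-measure at most $\zeta^3$ satisfy*
$$|PD-\mu_{t_1}|\le L^2\eta^2,\qquad X\le\mu_{t_1}/\mathsf{md}+3L\omega .$$

*Proof.* Fix $t\le t_1$ and $f\in\{D,x_1,\dots,x_k\}$, and let $\nu$ be either $\pi$ or a row of $P$. For $1\le r\le t$ put
$$\nu_r=\nu(I+P)^{t-r},\qquad Y_r=\nu_r(f_r),\qquad Y_0=\mathbf E[Y_1\mid\sigma_0].$$
Then $Y_t=\nu(f_t)$. Define the scale $u=2^{t-1}\rho_1^2$ if $\nu=\pi$ and $f=x_i$, and $u=1$ otherwise. Note that $u\ge e^{-2L}$.

Since $\mu_t\le1$, we have $2^{t-1}\le\rho_1^{-2}\le\lambda^2n$. Hence all entries of $\nu_r$ and $\nu_1P$ are $O(\lambda u)$. Indeed, for a row of $P$, (1) bounds them by $2^{t-1}K/n+K\lambda(1+\lambda)^{2L}$, and for $\pi$ they are at most $2^{t-1}K/n$.

*Upper bounds.* We have $Y_0=\sum_{v,w}\nu_1(v)P(v,w)I_{vw}$, where $I_{vw}$ indicates that $v$ and $w$ start with the same color (with color $i$, if $f=x_i$). So $\mathbf EY_0$ equals $2^{t-1}\rho_i^2$ for $f=x_i$ and $\mu_t$ for $f=D$, minus a term in $[0,\lambda^2u]$.

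By Lemma 11 in the Appendix, $Y_0=\mathbf EY_0\pm\omega u$ except with probability $e^{-L^4}$. Moreover, $\mathbf E[Y_{r+1}\mid\sigma_r]\le Y_r$. As long as $Y_r\le2u$, Bernstein's inequality puts $Y_{r+1}$ within $\omega u$ of its conditional mean, with the same failure probability. Therefore
$$Y_t\le\mathbf EY_0+3L\omega u$$
except with probability $3Le^{-L^4}$. In particular, for $r<t_1$, each node belongs to $A_r=\{PD_r>2\eta\}$ with probability at most $3Le^{-L^4}$.

*Lower bounds.* If $f=D$ or $\nu=\pi$, then (4) gives, for $1\le r<t$,
$$\mathbf E[Y_{r+1}\mid\sigma_r]\ge(1-4\eta)Y_r-2\nu_{r+1}(A_r).$$
The total mass of $\nu_{r+1}$ is at most $4^L$. By Markov's inequality, $\nu_{r+1}(A_r)\le\omega u$ except with probability $e^{-L^4/2}$. Hence $Y_t\ge(1-8L\eta)\mathbf EY_0-O(L\omega u)$.

Taking $\nu=\pi$ gives the claims on $m$ and $p_i$. If $t_1>1$, then $\mu_{t_1}<2\eta$, and taking for $\nu$ the row of $v$ gives the two local claims at $v$, except with probability $e^{-L^3}$. Markov's inequality bounds the measure of the exceptional nodes. ∎

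**Lemma 4 (Saturation).** *Suppose that $\mathsf{md}>1/\eta$, and let $t_2=t_1+1+\lceil\log_2(L/\eta)\rceil$. It is likely that the process is settled at round $t_2$, with*
$$p_i=\frac{(c_i/c_1)^2\pm o(1)}{2\,\mathsf{md}}\qquad\text{for all } i.$$

*Proof.* We have $\mu_1\le\rho_1\le1/\mathsf{md}<\eta$, so $t_1>1$. For $t\ge t_1$, continue the sequence by $\mu_{t+1}=2\mu_t(1-\mu_t)$. The quantity $1-2\mu_t$ is squared at each step, so it is at most $e^{-2L}$ at times $t_2-1$ and $t_2$.

Assume the conclusion of Lemma 3 and that all rounds up to $t_2$ are typical. Put $U=|PD-\mu|$. By (4),
$$\hat D=\mu+(1-2\mu)D+(1-2D)(PD-\mu)+\sum_jx_jPx_j .$$
Consequently,
$$U'\le(I+P)U+PX+\omega+\mathbf 1_{\mathcal N'},\qquad X'\le(I+P)X+\omega+\mathbf 1_{\mathcal N'} .$$
At time $t_1$, outside the exceptional set, $U\le L^2\eta^2$ and $X\le3\eta^2$. By induction, at time $t_1+j$,
$$X\le4\cdot2^j\eta^2+g_j,\qquad U\le(L^2+3j)2^j\eta^2+g_j,$$
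where $g_j\ge0$ and $\pi(g_j)\le4^j\zeta^3$. Since $2^j\le4L/\eta$, both $X$ and $U$ are at most $O(L^3\eta)+g_j$. Markov's inequality now shows that the process is settled at $t_2$, in the second of the two senses.

The same bounds and (4) give $\pi(\hat x_i)=2(1-\mu)p_i\pm O(L^3\eta\,p_i+\zeta)$. Apply Bernstein's inequality at the scale $\mu/\mathsf{md}\ge\rho_1^2$. It shows that, with the required probability, each $p_i/\mu$ changes by $O(L^3\eta)/\mathsf{md}$ per round. There are $O(\log L)$ rounds, and the claim follows. ∎

### 3.4 Second phase: *Slow selection*

Below, $J$ is either a single color or the set of all colors, and $p_J=\sum_{i\in J}p_i$. We put $u_J=p_*$ in the first case and $u_J=1$ in the second. The next lemma is the core of the paper.

**Lemma 5 (Corrected densities).** *There are functions $Z_J$ of the configuration, and a number $a$ with $|a|\le L^{-10}$ that depends only on $G$ and $L$, such that the following hold for every diffuse $\sigma$.*

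**(a)** $Z_J(\sigma)=p_J\pm L^{-10}u_J$.

**(b)** *If $p_*\ge n^{-1/2}$, then*
$$\mathbf E[Z_J(\sigma')\mid\sigma]-Z_J(\sigma)=\sum_{i\in J}p_i\Big(a+p_i-2\sum_jp_j^2\Big)\pm L^{-10}u_Jp_* .$$

**(c)** *If $\sigma'$ is diffuse with probability at least $1-\zeta$, then $\mathbf{Var}(Z_J(\sigma')\mid\sigma)=O(u_J/(\delta^2n))$.*

*Proof.* We expand $p_J$ repeatedly by (2) and (3). A term is no longer expanded once its factors have had time to move to independent locations. The corrector $Z_J-p_J$ is the sum of all intermediate terms.

**The expansion.** A *monomial* lives on distinct nodes, called its *sites*. Each site is either a *spin* or a *colored site*. The colored sites are partitioned into *blocks*: one nonempty marked block $B_0$, and possibly others of size at least two. The value of the monomial is
$$H=\prod_{v\text{ spin}}s(v)\cdot\Big(\sum_{i\in J}\prod_{v\in B_0}x_i(v)\Big)\cdot\prod_{B\ne B_0}\Big(\sum_j\prod_{v\in B}x_j(v)\Big).$$
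Distinct nodes sample independently. So $\mathbf E[H(\sigma')\mid\sigma]$ is a linear combination of monomials, obtained by summing over all outcomes of the following *step*.

1. Each site $v$ selects one summand of (2) or (3), where $-2\sum_jx_j(v)x_j(w)$ counts as one summand and creates a new block. The $x$-factors arising from (2) stay in the block of $v$. Selecting a summand of degree two is a *birth*.
2. Each site whose summand contains $w$ draws $w$ from $P(v,\cdot)$. The sites draw in order of creation. A draw is a *collision* if it hits a current site or a node drawn earlier in this step. Otherwise it is *fresh*.
3. Factors on the same node are multiplied, using $s^2=1$, $sx_j=-x_j$ and $x_ix_j=\mathbf 1_{i=j}x_j$. The last rule merges blocks. An unmarked block that has shrunk to one site is replaced by one of the two summands of $\sum_jx_j=\frac12-\frac12s$.

Births and collisions are called *events*.

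A *history* $h$ describes a sequence of steps that starts from a single marked site and has a birth in its first step. It records the selected summands and, for each draw, whether it was fresh or which site or earlier fresh draw it hit. It does not record the names of nodes. Let $|h|$ be its number of events and $\gamma_h$ the product of its numerical coefficients and signs.

The history defines a tree $T_h$. The root is the initial site, and each fresh draw adds a vertex joined to the site that drew it. Each collision adds an *extra edge* from the drawing site to its target. The sites of the final monomial are vertices of $T_h$.

A map $\varphi:T_h\to V$ has a weight $w_h(\varphi)$. This is the product of $\pi(\varphi(\text{root}))$, the transition probabilities along all tree edges and extra edges, and the indicator that the draws declared fresh are indeed fresh. Let $H_{h,\varphi}$ be the final monomial placed according to $\varphi$, and put
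$$V_h(\sigma)=\sum_\varphi w_h(\varphi)H_{h,\varphi}(\sigma).$$
By construction,
$$\mathbf E[\gamma_hV_h(\sigma')\mid\sigma]=\sum_{h'\text{ extends }h\text{ by one step}}\gamma_{h'}V_{h'}(\sigma). \tag{7}$$
Without the extra edges and the indicator, $w_h$ is the law of a stationary random walk indexed by $T_h$, which we call the *tree walk*. By reversibility, it can be generated starting from any vertex of the tree.

**Definition of $Z_J$.** We stop extending a history as soon as it has at least $L$ events (it *overflows*) or its last $2R$ steps contain no event (it is *quiet*). A history that has not stopped is *active*. From now on, we consider only active histories and their one-step extensions. Define
$$Z_J=p_J+\sum_{h\text{ active}}\gamma_hV_h .$$
When $p_J$ is expanded by one step, the two linear summands of (2) give back $p_J$, and the three births give the histories of length one. Hence (7) telescopes to
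$$\mathbf E[Z_J(\sigma')\mid\sigma]-Z_J(\sigma)=\sum_{h\text{ stopped}}\gamma_hV_h(\sigma). \tag{8}$$

**Counting histories.** An active history has at most $L$ sites. Every history therefore has at most $2L$ sites, $3L$ events, $6L^3$ steps and $L^5$ tree vertices.

Give each event an additional weight $\theta=L^{-6}$. A draw has at most $2L$ possible collision targets, so the options of one site in one step have total absolute weight at most $(1+3\theta)(1+2L\theta)$. The replacements in item 3 have total absolute weight one. Hence $\sum|\gamma_h|\theta^{|h|}\le2$ over the histories of any given length. It follows that
$$\sum_{|h|=j}|\gamma_h|\le L^{10j},\qquad\sum_h|\gamma_h|\le L^{31L},\qquad\sum_h|\gamma_h|(2\delta)^{|h|/14}\le L^{-14}. \tag{9}$$
Since $p_*\ge e^{-L}/3$, terms of size $L^{O(L)}\zeta$ are negligible in (a), (b) and (c).

**The size of a history.** Let $\ell$ be the number of collisions of $h$. Let $b=\sum_B(|B|-1)$, summed over all blocks of its final monomial. Call a spin of that monomial *free* if it is a leaf of $T_h$ and meets no extra edge, and let $z$ be the number of free spins.

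> **Claim 1.** $|h|\le7(b+\ell+z)$.

*Proof of the claim.* Let $S$ be the final number of sites. A birth adds one site and a collision removes at most two, so $|h|\le S-1+3\ell$. There are at most $2b+1$ colored sites.

Consider a spin that is not free. Either its node was hit by a collision in the last step, or it is the factor $s(v)$ of a birth in that step. In the second case, the draw of that birth was a collision, or was later hit by a collision, or is now a free spin or a colored site. So at most $3\ell+z+2b+1$ spins are not free.

This gives $S\le4b+3\ell+2z+2$, and so $|h|\le4b+6\ell+2z+1$.

It remains to exclude $b=\ell=z=0$. In that case the first birth is the only event. If it is $x_i(v)x_i(w)$, then $b=1$. Otherwise it creates a spin, which would give birth in the next step. So the history has length one and that spin is free. Both cases are contradictions. ∎

> **Claim 2.** For every configuration, $|V_h|\le p_J(2\delta)^{b+\ell+z}+L^5\pi(\mathcal B)$.

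*Proof of the claim.* Generate the tree walk from a site of $B_0$, and first fix the positions of all vertices other than the free spins. One of these positions lies in $\mathcal B$ with probability at most $L^5\pi(\mathcal B)$, which accounts for the second term. Suppose that none does.

The sum over the positions of the free spins has the form $\sum\prod_{r=1}^zg_r(w_r)$, taken over distinct $w_1,\dots,w_z$. Here $g_r(w)=P(v_r,w)s(w)$ for some $v_r\notin\mathcal B$, except that $g_r$ vanishes on at most $L^5$ nodes forbidden by freshness. The indicator that the $w_r$ are distinct is $\det(\mathbf 1_{w_r=w_{r'}})$, so the sum equals
$$\sum_{\tau\in S_z}\operatorname{sgn}(\tau)\prod_{\text{cycles }\Gamma\text{ of }\tau}\ \sum_w\prod_{r\in\Gamma}g_r(w).$$
A fixed point contributes at most $\delta+L^5\kappa$ in absolute value. A cycle of length $j\ge2$ contributes at most $\kappa^{j-1}\le\kappa^{j/2}$. The absolute value of the sum is therefore at most $(\delta+L^5\kappa+z\sqrt\kappa)^z\le(2\delta)^z$.

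Now bound each extra edge by $\kappa\le\delta$, drop the remaining freshness constraints, and reveal the tree walk one vertex at a time. The starting site has a color in $J$ with probability $p_J$. Each site that is not the first of its block must match a color already revealed. When its parent lies outside $\mathcal B$, this has probability at most $\delta$. There are $b$ such sites. ∎

**Proof of (a).** This follows from the two claims and (9).

**Proof of (b).** We evaluate (8). By the claims and (9), the overflowing histories contribute at most $L^{-L}p_J\le L^{-11}p_Jp_*$, up to negligible terms.

Group the quiet histories by their prefix $g$ that ends with the last step containing an event. The monomial of $g$ has no spins, since a spin always gives birth. Thus $z=0$ and $|g|\le7(b+\ell)$.

To sum over the event-free continuations of $g$, let its sites perform independent $\bar P$-walks for $2R$ steps. Let $A_1$ and $A_2$ be the events that there is no collision in the first $R$ and in the last $R$ steps, respectively. The group contributes
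$$\gamma_g\sum_\varphi w_g(\varphi)\,\mathbf E_\varphi[H\mathbf 1_{A_1}\mathbf 1_{A_2}],$$
where $H\ge0$ is evaluated at the endpoints of the walks.

First omit $\mathbf 1_{A_2}$. Averaging over the last $R$ steps replaces each $x_j$ in $H$ by $\bar P^Rx_j$. Replacing $\bar P^Rx_j$ in turn by $p_j$, for the walk currently at $v$, changes the value by at most $\sum_j|\bar P^Rx_j(v)-p_j|$. Under the tree walk, $v$ has law $\pi$, so all these replacements cost at most $Lk(2/3)^R\le\zeta$. We obtain $\tilde\gamma_g\Pi_g\pm|\gamma_g|\zeta$, where
$$\tilde\gamma_g=\gamma_g\sum_\varphi w_g(\varphi)\mathbf P_\varphi(A_1),\qquad\Pi_g=\Big(\sum_{i\in J}p_i^{|B_0|}\Big)\prod_{B\ne B_0}\Big(\sum_jp_j^{|B|}\Big)\le p_Jp_*^{\,b}.$$
The number $\tilde\gamma_g$ *depends on neither $\sigma$ nor $J$*, and $|\tilde\gamma_g|\le|\gamma_g|\delta^\ell$.

Next we bound the cost of omitting $\mathbf 1_{A_2}$, which is zero if $b=0$. Distinguish one walk of $B_0$. Any collision involves some other walk $r$. Given all walks but $r$, the probability that $r$ takes part in a collision during the last $R$ steps is $O(LR(1/n+\zeta))$, by (1). Deleting $r$ from its block can only increase $H$, and the previous paragraph applies to the resulting product with $b-1$ in place of $b$. Summing over $r$, the cost is at most
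$$O(L^4)\,|\gamma_g|\,\big(p_J\delta^{b+\ell-1}/n+\zeta\big).$$
By (9), the total over $g$ is at most $p_J/(\delta n)\le L^{-11}p_Jp_*$, up to negligible terms.

It remains to compute $\sum_g\tilde\gamma_g\Pi_g$. There are four kinds of terms.

- If $b=0$, then $\Pi_g=p_J$. Define $a=\sum_{g:\,b=0}\tilde\gamma_g$. By Claim 1 and (9), $|a|\le L^{-14}$.
- If $b=1$, $\ell=0$ and $|B_0|=2$, then $g$ is the single birth $x_i(v)x_i(w)$. It contributes $(1-O(R\kappa))\sum_{i\in J}p_i^2$.
- If $b=1$, $\ell=0$ and $|B_0|=1$, there are exactly two births. The first creates a spin, in one of two ways with coefficient $\frac12$ each. In the second step the spin becomes a block, with coefficient $-2$, while the marked site selects a linear summand. Together these histories contribute $-2(1-O(R\kappa))\,p_J\sum_jp_j^2$.
- Otherwise $b\ge1$ and $b+\ell\ge2$, so $b+\ell-1\ge|g|/14$. Then $|\tilde\gamma_g|\Pi_g\le|\gamma_g|\delta^{|g|/14}p_Jp_*$. By (9), these terms sum to at most $L^{-14}p_Jp_*$.

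Adding the four contributions proves (b).

**Proof of (c).** For a site $r$ of an active history $h$, let $V_h^{r\to v}$ be the part of the sum $V_h$ in which $\varphi(r)=v$. Put
$$I_v=\pi(v)\sum_{i\in J}x_i(v)+\sum_{h\text{ active}}|\gamma_h|\sum_r|V_h^{r\to v}| .$$
If two configurations differ only at $v$, their values of $Z_J$ differ by at most the sum of their values of $I_v$. The Efron–Stein inequality thus gives
$$\mathbf{Var}(Z_J(\sigma')\mid\sigma)\le2\,\mathbf E\sum_vI_v(\sigma')^2 .$$

Repeat the proof of Claim 2 without treating $r$ as a free spin, which loses at most one factor $2\delta$. This gives $|V_h^{r\to v}|\le y_1(v)+y_2(v)$, where $y_1$ comes from tree walks that avoid $\mathcal B$ and $y_2$ from the others. Generating the walk from $B_0$ shows that
$$\sum_vy_1(v)\le p_J(2\delta)^{|h|/7-1},\qquad\sum_vy_2(v)\le L^5\pi(\mathcal B).$$
Generating it from $r$ shows that
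$$y_1(v)\le\pi(v)(2\delta)^{|h|/7-1},\qquad y_2(v)\le\pi(v).$$
By (9), $I_v$ is therefore bounded by a sum of two terms. The first is at most $\pi(v)/\delta$ and sums over $v$ to at most $p_J/\delta$. The second is at most $L^{32L}\pi(v)$ and sums to at most $L^{32L}\pi(\mathcal B)$. Hence, for every configuration,
$$\sum_vI_v^2\le\frac{2K}n\Big(\frac{p_J}{\delta^2}+L^{64L}\pi(\mathcal B)\Big).$$
Apply this to $\sigma'$, and use $\mathbf Ep_J'\le2p_J$ and $\mathbf E\pi(\mathcal B')\le2\zeta$. This completes the proof of Lemma 5. ∎

The number $a$ collects all the local effects. The bound $|a|\le L^{-10}$ is far too weak for our purposes. However, $a$ drives every color at the same rate, while the total colored density stays near $1/2$. The next proof uses this to show that $a$ is negligible.

**Lemma 6 (Selection).** *Let $\beta<1$ be a constant. Suppose that the process is settled, that $p_j\le\beta p_1$ for all $j\ne1$, and that the current value $p_0$ of $p_1$ satisfies $1/(3\lambda\sqrt n)\le p_0\le\delta/20$. It is likely that the process reaches a configuration with*
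$$\delta/20<p_1\le\delta/10,\qquad p_j\le(\beta+o(1))\,p_1\quad(j\ne1),$$
*after at least $(1-o(1))(1/p_0-20/\delta)$ and at most $O(1/p_0)$ rounds.*

*Proof.* Put $\varepsilon=L^{-2}$ and divide time into epochs. An epoch that starts with $p_1=p_*=p\in[p_0,\delta/20]$ lasts $N=\lceil\varepsilon/p\rceil$ rounds. We show that during the epoch every $p_j$ changes by
$$Np_j\Big(p_j-2\sum_ip_i^2\Big)\pm O(\varepsilon^2p), \tag{10}$$
where the densities are taken at the start of the epoch.

Count time from that start. Let $\tau$ be the first round that is not typical or gives $p_*\notin[p/2,2p]$. Before $\tau$, the configuration is diffuse, and the next one is diffuse whenever the next round is typical. So all parts of Lemma 5 apply.

Let $M_J$ be the martingale part of $Z_J$, stopped at $\min\{\tau,N\}$. Put $u=p$ if $J$ is a single color and $u=1$ otherwise. In a diffuse configuration,
$$\mathbf Ep_j'-p_j=\langle x_j,Ps+Px_j\rangle=O(\delta p_j+\zeta).$$
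By Bernstein's inequality and parts (a) and (b), each increment of $M_J$ is therefore $O(L^{-10}u)$, except with probability $2\zeta$. By part (c), the conditional variances sum to
$$O\big(Nu/(\delta^2n)\big)=O(\lambda^2u^2/\delta^2).$$
Freedman's inequality gives $|M_J|\le\varepsilon^2u$ throughout the epoch, except with probability $O(N\zeta)$. We assume this for every $J$, and we assume that all rounds are typical.

Let $t\le\min\{\tau,N\}$, and first let $J$ be the set of all colors. Then $Z_J=\frac12\pm O(L^{-10})$ at times $0$ and $t$. The drift of $Z_J$ in one round is
$$am+(1-2m)\sum_ip_i^2\pm O(L^{-10}p)=am\pm O(L^{-10}p).$$
Since $m\ge1/3$, we conclude that $|a|\,t=O(\varepsilon^2)$.

Now let $J=\{j\}$. The total effect of $a$ up to time $t$ is $O(\varepsilon^2p)$, so
$$p_j(t)-p_j(0)=\sum_{r<t}p_j(r)\Big(p_j(r)-2\sum_ip_i(r)^2\Big)\pm O(\varepsilon^2p).$$
The right side is $O(\varepsilon p)$, which shows that $\tau>N$. It also shows that each $p_j$, and hence $\sum_ip_i^2$, varies by $O(\varepsilon p)$ during the epoch. Replacing these quantities by their initial values costs $O(N\varepsilon p^2)=O(\varepsilon^2p)$. This proves (10).

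By (10), each ratio $p_j/p_1$ increases by at most $O(\varepsilon^2)$ per epoch. While all these ratios are at most $\beta+o(1)$, we have $2\sum_ip_i^2\le(\beta+o(1))p$. An epoch then multiplies $p_1$ by $1+\vartheta Np$, where
$$1-\beta-o(1)\le\vartheta\le1+o(1).$$
Since $p_0\ge e^{-L}/3$, there are $O(L/\varepsilon)$ epochs before $p_1$ exceeds $\delta/20$. So the ratios do increase by only $O(L\varepsilon)=o(1)$ in total.

Each epoch decreases $1/p_1$ by $(\vartheta+o(1))N$, which gives both time bounds. The union bound ranges over $e^{O(L)}$ rounds and colors. ∎

### 3.5 Third phase: *Takeover*

**Lemma 7 (Takeover).** *Let $\beta<1$ be a constant. Suppose that, at some round $1\le t\le n/2$, we have $p_1\ge\delta^5$ and $p_j\le\beta p_1$ for all $j\ne1$. Let $W=(m-p_1)/p_1$. It is likely that all nodes adopt color 1, and that this takes at least $W/2$ and at most $O(W+\log n)$ further rounds.*

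*Proof.* We work on the event of Lemma 1. During the next $\delta^{-6}$ rounds, (5) and (6) show inductively that $p_1\ge\delta^5/2$ and that each ratio $p_j/p_1$ increases by at most $O(\omega/\delta^5)$ per round. These ratios thus stay below $\beta_1=(1+\beta)/2$. Moreover,
$$W'=\sum_{j\ne1}\frac{p_j}{p_1}\Big(1-\frac{p_1-p_j}{2q+p_1}\Big)\pm O(\delta^{10}).$$
Since $1-6\omega\le2q+p_1\le2$ and $p_1=m/(1+W)$, we get
$$W-2\ \le\ W'\ \le\ W-\frac{1-\beta_1}2\cdot\frac{mW}{1+W}+O(\delta^{10}).$$
The left inequality gives the lower bound, because $W\le\delta^{-5}$ initially and $W=0$ at consensus.

By (6), $m\ge1/5$ after $O(\log L)$ rounds, and this persists. After $O(W+1)$ more rounds, $W$ is at most $0.002$ and stays so for the rest of the window. Then $q'\le q^2+2W+2\omega\le q^2+0.005$, so $q\le0.01$ after $O(1)$ more rounds. All this fits in the window of $\delta^{-6}$ rounds. At this point $\Phi:=q+4(m-p_1)\le0.02$.

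Let $y=D-x_1$ and $f=1-D$. Whenever two different colors meet, one of them is not color 1. Hence
$$\mathbf Eq'\le\langle f,Pf\rangle+2\pi(y),\qquad\mathbf E\pi(y')\le2\langle y,Pf\rangle+\langle y,Py\rangle .$$
As long as $\Phi\le0.02$, it follows from (1) that
$$\mathbf E\Phi'\le2\pi(y)+4\langle f+y,P(f+y)\rangle\le\Phi/2+4\Phi(\Phi+\lambda)\le0.6\,\Phi .$$
By Lemma 1, $\Phi'$ is within $O(\omega)$ of its conditional mean, so $\Phi$ stays below $0.02$. A nonzero $\Phi$ is at least $1/(Kn)$. By Markov's inequality, $\Phi=0$ after $\lceil10\ln n\rceil$ more rounds, except with probability $O(n^{-3})$. ∎

We can now join the three phases.

**Theorem 8.** *Assume (H). Let the initial community sizes satisfy $c_1\ge L^C\sqrt n$ and $c_1\ge(1+\alpha)c_j$ for all $j\ne1$, and place the colors by a uniformly random permutation. With probability at least $1-e^{-L}$, the Undecided-State Dynamics reaches consensus on color 1, and its convergence time $T$ satisfies*
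$$\mathsf{md}/3-1\ \le\ T\ \le\ O(\mathsf{md}+\log n).$$

*Proof.* Put $\beta=1/(1+\alpha)$, so that $(c_j/c_1)^2\le\beta^2<\beta$ for $j\neq1$.

Suppose first that $\mathsf{md}\le\delta^{-2}$. By Lemma 3, at round $t_1$ we have $p_1\ge\delta^4/2$, $p_j\le\beta p_1$ for $j\ne1$, and $W+1=(1\pm o(1))\mathsf{md}$. Lemma 7 gives both bounds.

Suppose now that $\mathsf{md}>\delta^{-2}$. By Lemma 4, the process is settled at round $t_2=O(L)$, with $p_1=(1\pm o(1))/(2\,\mathsf{md})$ and $p_j\le\beta p_1$ for $j\ne1$. Since $\mathsf{md}\le n/c_1\le\lambda\sqrt n$, Lemma 6 applies. The second phase lasts between $\mathsf{md}$ and $O(\mathsf{md})$ rounds. It ends with $W\le20/\delta\le\mathsf{md}$, and Lemma 7 completes the proof. ∎

**Corollary 9.** *Let $n$ be large. With the initial colors as in Theorem 8, its conclusion holds in the following two cases.*

1. *The graph is $G(n,p)$ with $np\ge(\ln n)^{2C+1}$, outside an event of probability $o(1)$, and $L=\lceil\ln n\rceil$. The number of colors is unrestricted, and the dynamics fails with probability at most $1/n$.*
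2. *The graph is $d$-regular for a large constant $d$, its nontrivial eigenvalues have modulus at most $3/\sqrt d$, and $L=\lfloor(\sqrt d/3)^{1/C}\rfloor$. Up to $e^L$ colors are allowed, and the dynamics fails with probability at most $e^{-L}$.*

*Proof.* With probability $1-o(1)$, the degrees of such a $G(n,p)$ are within a factor of two, and its nontrivial eigenvalues have modulus $O(1/\sqrt{np})$ [8]. The second case is immediate. It includes almost all $d$-regular graphs [13]. ∎

## 4 The dynamics from an arbitrary placement

Only the first phase used the randomness of the placement. Lemma 2 shows that the dynamics removes local irregularities by itself, so the last two phases also apply after an arbitrary start.

**Theorem 10.** *Assume (H) and $k\le\sqrt n/L^C$, and let the placement be arbitrary. Put $t^*=\lceil3\ln n\rceil+L^5$. With probability at least $1-e^{-L}$, the following implication holds. If at least $L^C$ nodes are colored after the first round, and at round $t^*$ some color has at least $1+\alpha$ times the density of every other color, then all nodes adopt that color within $O(k+\log n)$ further rounds.*

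*Proof.* While $m\le1/5$, (1) and (4) give $\mathbf Em'\ge2m(1-m-\lambda)\ge1.5\,m$. By Bernstein's inequality, $m'\ge1.4\,m$ except with probability $e^{-\Omega(nm)}$. Starting from $nm\ge L^C/K$, these probabilities sum to less than $\zeta$. Together with (6), this gives $m\ge1/5$ from round $t_0=\lceil3\ln n\rceil$ on.

If $p_*>\delta/20$ at some round in $[t_0,t^*]$, then $p_*\ge\delta^5$ at round $t^*$ by (6). Lemma 7 applies, with $W\le k$.

Otherwise, (6) gives $m\le0.51$ throughout this interval, so $|\pi(s)|\le0.6$. By (5),
$$\pi(s')=\pi(s)^2-2\sum_jp_j^2\pm4\omega .$$
Hence $|\pi(s)|\le\delta/2$ from round $t_0+L$ to round $t^*$. By (1), both $\|Ps-\pi(s)\|^2$ and $\sum_j\|Px_j-p_j\|^2$ are at most $\lambda^2$. Chebyshev's inequality then gives $\pi(\mathcal B)=O(\lambda^2/\delta^2)\le\lambda$ in these rounds.

It is likely that all these rounds are typical. Lemma 2 then halves the bound on $\pi(\mathcal B)$ every $R+1$ rounds, until the bound reaches $\zeta$. This takes $O(L^4)$ rounds, so the process is settled at $t^*$. At that round, $p_*\ge1/(3k)\ge1/(3\lambda\sqrt n)$. Lemmas 6 and 7 complete the proof. ∎

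## 5 Open Problems

The main question left open is whether a small constant eigenvalue bound suffices for polynomially many colors. Our expansion needs collisions to be rare over the time that a walk takes to mix to precision $1/k$. At a fixed degree this fails as $k$ grows, and the terms would have to be summed differently.

We also assume a constant-factor bias, and we do not treat ties. Finally, our argument that $a$ is negligible uses the fact that $a$ does not depend on time. Dynamic graphs, also proposed in [2], would need a replacement for this step.

## Appendix

We use the following standard inequalities [5, 12].

**Bernstein.** If $Y$ is a sum of independent variables with values in $[0,b]$, then
$$\mathbf P(|Y-\mathbf EY|\ge x)\le2\exp\Big(-\frac{x^2}{2b(\mathbf EY+x)}\Big).$$
In particular, if $b=O(\lambda u)$ and $\mathbf EY=O(u)$, a deviation of $\omega u$ has probability at most $e^{-L^4}$.

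**McDiarmid.** If $Y$ is a function of independent variables, and the $i$-th variable affects it by at most $b_i$, then $\mathbf P(|Y-\mathbf EY|\ge x)\le2\exp(-2x^2/\sum_ib_i^2)$.

**Efron–Stein.** If $Y$ is a function of independent variables, and $Y^{(i)}$ is its value after the $i$-th variable is resampled, then $\mathbf{Var}\,Y\le\frac12\sum_i\mathbf E(Y-Y^{(i)})^2$.

**Freedman.** Let $M$ be a martingale with $M_0=0$ and increments $\xi_t$ whose conditional variances sum to at most $v$. Then
$$\mathbf P\big(\max_t|M_t|\ge x\big)\le2\exp\Big(-\frac{x^2}{2(v+bx)}\Big)+\mathbf P\big(\max_t|\xi_t|>b\big).$$
This form follows by applying the usual inequality to the supermartingales with increments $\pm\xi_t\mathbf 1\{\pm\xi_t\le b\}$.

**Lemma 11 (Random placement).** *Place the colors by a uniformly random permutation. Let $Y=\sum_{v\ne w}A(v,w)I_{vw}$, where $I_{vw}\in\{0,1\}$ depends only on the colors of $v$ and $w$. Suppose that $A\ge0$, that its row and column sums are $O(\lambda u)$, and that $\mathbf EY=O(u)$. Then $\mathbf P(|Y-\mathbf EY|>\omega u)\le e^{-L^4}$.*

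*Proof.* Theorem 5.1 of [19] states that a uniformly random permutation satisfies
$$\mathbf P(\mathcal A)\,\mathbf P\big(d_T(\cdot,\mathcal A)\ge x\big)\le e^{-x^2/16}$$
for every set $\mathcal A$ of permutations. Here $d_T(\sigma,\mathcal A)$ is the supremum, over nonnegative Euclidean unit vectors $y$, of $\min_{\tau\in\mathcal A}\sum_vy_v\mathbf 1\{\sigma(v)\ne\tau(v)\}$.

For a placement $\sigma$, let $y_v$ be the total of the terms of $Y(\sigma)$ that involve $v$. Then $y_v\le b$ for some $b=O(\lambda u)$, so $\sum_vy_v^2\le2bY(\sigma)$. For every placement $\tau$,
$$Y(\sigma)\le Y(\tau)+\sum_vy_v\mathbf 1\{\sigma(v)\ne\tau(v)\}.$$
Hence, for $0\le z_1<z_2$,
$$\mathbf P(Y\le z_1)\,\mathbf P(Y\ge z_2)\le\exp\Big(-\frac{(z_2-z_1)^2}{32\,b\,z_2}\Big).$$
A median $z$ of $Y$ satisfies $z\le2\mathbf EY=O(u)$, and the last inequality gives
$$\mathbf P(|Y-z|\ge x)\le4\exp\Big(-\frac{x^2}{32\,b\,(z+x)}\Big).$$
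Integrating over $x$ gives $|\mathbf EY-z|=O(\sqrt\lambda\,u)$. Taking $x=\omega u/2$ proves the lemma. ∎
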